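# Learning Event-recording Automata from Linearly Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Mukherjee and Raskin proved that their passive learner LEAP infers every language of an Event-Recording Automaton (ERA) from a characteristic set of exponentially many region words. They asked whether symbolic timed words allow sets of polynomial size. We give a learner that, like LEAP, runs in polynomial time with an NP oracle, and that needs only $O(s)$ words for an ERA of $s$ bits, deterministic or not. It returns an automaton of minimum size and does not need to know the maximal constant. The total size of its characteristic sets is polynomial in $s$, the alphabet size, and the length of the words needed to distinguish the target from automata that are no larger. No learner can do with $o(s)$ words, and ours has characteristic sets of polynomial size on every polynomial-time decidable class of ERA on which any learner has them. For LEAP itself the answer is negative: it needs exponentially many symbolic words even for acyclic deterministic ERA with maximal constant 1.

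## 1 Introduction

A passive learner builds a model of a system from a fixed collection of allowed and forbidden behaviours. Since Gold [Gol78], the data it requires have been measured by *characteristic sets*. These are samples that force the correct answer, whatever correct examples are added to them. For deterministic finite automata, the state-merging algorithm RPNI has such sets of polynomial size [OG92].

This paper studies characteristic sets for Event-Recording Automata (ERA) [AFH99], the timed automata in which each clock measures the time since the last occurrence of an event. Majumdar, Mukherjee and Raskin [MMR25] adapted RPNI to this model. Their algorithm LEAP reads *symbolic timed words*, in which events carry clock constraints in place of timestamps. Their completeness theorem [MMR25, Theorem 13] gives every ERA language a set of region words from which LEAP infers it. The maximal constant $K$ is assumed to be known, and the number of words can be exponential in the size of a smallest deterministic ERA (DERA). They leave open whether general symbolic words give sets of polynomial size.

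**Two reasons for large samples.** Consider first a system that receives some subset of $n$ signals at time 1 and then performs a fixed handshake. An automaton for it has $O(n)$ states, because it need not remember the subset. The clocks do remember the subset, and we will see that this forces LEAP to use a negative example for each of the $2^n$ possibilities.

Consider next a system that keeps an $n$-bit counter in its clocks and stops when the counter runs out. Its only complete execution has exponential length. No short example, symbolic or not, distinguishes it from a system that never stops.

The first difficulty belongs to the algorithm, and the second to the language. We show that the second is the only obstacle to small characteristic sets.

**Context and contributions.** Fix a class of automata, such as all ERA or all DERA. Let $s$ be the bit size of a smallest automaton of the class for the target language. Let $\ell$ be the word length needed to distinguish the target from the other languages of the class of size at most $s$. We prove three results.

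1. A new learner, CHEAP, runs in deterministic polynomial time with an NP oracle (Sections 3 and 4). Every target has a characteristic set of $O(s)$ region words, of total size polynomial in $s$, $\ell$ and the alphabet size. On every correct extension of this set, CHEAP returns an automaton of size exactly $s$ (Theorem 9).
2. Every learner needs $\Omega(s)$ words in the worst case, and no learner avoids the dependence on $\ell$ (Theorem 12). This determines exactly which classes have symbolic characteristic sets of polynomial size (Corollary 13).
3. LEAP needs $2^n$ symbolic words for an acyclic DERA with $O(n)$ transitions and $K=1$. If the constants in the examples are not bounded in advance, there is a fixed DERA for which LEAP has no characteristic set at all (Theorem 14).

One word of our characteristic set encodes certificates that the learner verifies. The definition of characteristic sets permits this, and the proof must handle misleading words of the same form in the rest of the sample. The result concerns how much data is needed in principle. We do not suggest that these sets could be written by hand.

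**Related works.** De la Higuera [dlH97] showed that polynomial characteristic sets require short distinguishing words. Verwer, de Weerdt and Witteveen [VWW11] used this to rule out such sets for deterministic timed automata, and constructed them for one clock. Our lower bound on length applies their argument to symbolic words. Our lower bound on the number of words uses the averaging argument of Kirkpatrick, Simon and Zilles [KSZ19]. Characteristic sets for symbolic automata, which have no clock memory, are studied in [FFZ21, LH26].

CHEAP builds on the halving method of Barzdin and Freivalds [BF72]. Halving is known to give samples with few examples (see [tCFOS26] for temporal logic), but it polls exponentially many candidates. For learning with equivalence queries, Bshouty et al. [BCG+96] replaced the poll by the vote of a small committee. Köbler and Lindner [KL97] used hashing to obtain deterministic polynomial-time learners with a $\Sigma_2^p$ oracle. Certifying by hashing that a set is small goes back to Sipser [Sip83], and replaying a query learner from a sample goes back to Goldman and Mathias [GM96]. We combine these ideas and let the sample carry the hashing certificates, so that an NP oracle suffices.

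## 2 Preliminaries

**Timed words and constraints.** A *timed word* over an alphabet $\Sigma$ is a sequence $\tau=(\sigma_1,t_1)\dots(\sigma_n,t_n)$ with $0=t_0\le t_1\le\dots\le t_n$. There is a clock $x_\sigma$ for each $\sigma\in\Sigma$. All clocks start at 0 and grow with time, and $x_\sigma$ is reset by each occurrence of $\sigma$. We write $v_i$ for the valuation at the $i$-th event, before its reset. The *final valuation* of $\tau$ is taken just after the last reset, and is zero if $\tau=\varepsilon$. It always has a clock equal to 0.

A *guard* is a satisfiable conjunction of comparisons of clocks with natural numbers. We identify guards that have the same solutions. A *$K$-simple constraint* says of each clock that it equals some integer $c\le K$, lies in some $(c,c+1)$ with $c<K$, or exceeds $K$.

**Symbolic timed words.** A *symbolic word* is a sequence $w=(\sigma_1,g_1)\dots(\sigma_n,g_n)$ of events with guards. The set $[\![w]\!]$ consists of the timed words with these events such that $v_i\models g_i$ for all $i$. It may be empty. If all guards are $K$-simple, $w$ is a *$K$-region word*. Each $\tau$ belongs to exactly one $K$-region word, written $\mathrm{reg}_K(\tau)$.

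**Lemma 1.** *For every timed word $\tau$ of length $n$ and every $M\ge1$, there is a $\tau'$ with $\mathrm{reg}_M(\tau')=\mathrm{reg}_M(\tau)$ whose timestamps are multiples of $1/(n+1)$ and are at most $n(M+1)$.*

*Proof.* Shorten each delay greater than $M+1$ by an integer, so that it falls in $(M,M+1]$. Every difference $t_j-t_i$ with $i<j$ is unchanged or stays above $M$. Now keep the integer parts of the timestamps, and replace the $j$-th smallest nonzero fractional part by $j/(n+1)$. This preserves all comparisons of differences of timestamps, including $t_0$, with integers. ∎

**Event-recording automata.** An ERA $\mathcal A$ is a finite automaton with one initial state, whose transitions are labelled by an event and a guard. Its language $L(\mathcal A)$ is the union of the sets $[\![w]\!]$ over the labels $w$ of accepting paths. It is a *DERA* if distinct transitions with the same source and event have disjoint guards. It is a *$K$-ERA* if its constants are at most $K$. The language of a $K$-ERA either contains or avoids each set $[\![\mathrm{reg}_K(\tau)]\!]$.

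We write $\mathcal A(\tau)$ and $L(\tau)$ for the membership bits. For rational timestamps, $\mathcal A(\tau)$ is computable in polynomial time, because the clock values do not depend on the run.

**Samples.** A *sample* is a pair $S=(S_+,S_-)$ of finite sets of symbolic words. It gives $\tau$ the *label* 1 if $\tau\in[\![w]\!]$ for some $w\in S_+$, and the label 0 if this holds for some $w\in S_-$. We only consider samples that give no timed word both labels. If all labels agree with $L$, then $S$ is a *sample for* $L$, and automata for $L$ are *consistent* with $S$. As in [MMR25], $S_+$ may contain words with $[\![w]\!]=\emptyset$. A *learner* maps an alphabet and a sample to an ERA.

**Definition 2 (characteristic set).** A sample $T$ for $L$ is *characteristic* for a learner if the learner returns an ERA for $L$ on every sample for $L$ that contains $T$. We say *$K$-characteristic* when both $T$ and its extensions are restricted to constants at most $K$.

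A characteristic set is $K$-characteristic for all large $K$. We also use $K=\infty$ for the unrestricted notion.

**Sizes.** Letters and states are numbered from 1. Integers are written in binary, and rationals as reduced fractions. The code of an ERA lists its states, its initial and accepting states, and its transitions with the nontrivial bounds of their guards. We identify objects with their binary codes and write $\|\cdot\|$ for the length of the code. *Least* always refers to the order by size and then lexicographically.

A *class* $\mathcal C$ is a set of ERA that is decidable in polynomial time. Examples are all ERA, all DERA, and all acyclic ERA. Only automata over the given alphabet are considered. For a language $L$ recognized in $\mathcal C$, we define:

- $\mathcal A_L$, the least automaton of $\mathcal C$ for $L$, and $s(L)=\|\mathcal A_L\|$;
- a *rival* of $L$, an automaton of $\mathcal C$ of size at most $s(L)$ whose language is not $L$;
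- $\ell(L)$, the least $\ell\ge1$ such that every rival differs from $L$ on a timed word of length at most $\ell$.

**Lemma 3.** $\ell(L)\le 2^{O(s(L))}$.

*Proof.* Put $s=s(L)$ and fix a rival. Let $Y$ be the set of clocks tested by the rival or by $\mathcal A_L$, and let $K_x$ be the largest constant compared with $x\in Y$. By [AD94], there are at most
$$|Y|!\;2^{|Y|}\prod_{x\in Y}(2K_x+2)$$
clock regions, and valuations in one region can follow the same sequences of events and guards. This number is $2^{O(s)}$. Indeed, the two codes contain every $K_x$, and they contain $|Y|$ distinct clock indices, which take at least $\log_2|Y|!$ bits.

Associate with a timed word the sets of states it reaches in the two automata and the region of its final valuation. There are $2^{O(s)}$ such triples. The prefixes of a shortest distinguishing word have distinct triples, since a repetition would give a shorter one. ∎

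## 3 A passive learning algorithm for ERA

Fix a class $\mathcal C$. The algorithm CHEAP (Certified Halving for Event-recording Automata, Passively) maintains an upper bound on the number of remaining candidates. It consults a committee of automata, chosen so that every mistake of the committee lowers this bound by a constant factor.

### 3.1 Certificates

For a finite set $X$ of labelled timed words with rational timestamps, let $V(s,X)$ be the set of automata of $\mathcal C$ of size at most $s$ that classify $X$ correctly. Padding codes with $10\cdots0$, we view $V(s,X)$ as a subset of $\{0,1\}^{s+1}$.

Let $D_\lambda$ be the set of timed words with rational timestamps and size at most $\lambda$. Thus $|D_\lambda|<2^{\lambda+1}$. A *committee* $G$ is a list of an odd number of ERA, and $G(\tau)$ is their majority vote.

**Definition 4 (certificate).** A *certificate* for $(s,\lambda,X,N)$ consists of a committee $G$, a Boolean circuit $f:\{0,1\}^{s+1}\to\{0,1\}^m$ with $m\ge0$, and an integer $B\ge0$ written in unary, such that:

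- **(C1)** $B\,2^m\le 7N/8$;
- **(C2)** for every $\tau\in D_\lambda$, the circuit $f$ takes each value at most $B$ times on
$$W_\tau=\{\mathcal A\in V(s,X) : \mathcal A(\tau)\ne G(\tau)\}.$$

A certificate proves that $|W_\tau|\le\lfloor 7N/8\rfloor$ for all $\tau\in D_\lambda$. It can be checked without counting, since a violation of (C2) is witnessed by one timed word and $B+1$ automata.

**Lemma 5.** *There is a polynomial $p$ such that, whenever $|V(s,X)|\le N\le2^{s+1}$, there is a certificate for $(s,\lambda,X,N)$ of size at most $p(s+\lambda)$.*

*Proof.* Write $V=V(s,X)$. If $V$ is empty, take a fixed committee and $m=B=0$. Assume from now on that $V\neq\emptyset$.

*The committee.* Draw $j=18(\lambda+1)+1$ members of $V$ uniformly and independently. Suppose that more than two thirds of $V$ give the same answer on $\tau$. By Hoeffding's inequality, the committee gives the other answer with probability at most $e^{-j/18}<2^{-(\lambda+1)}$. So some committee $G$ follows all such majorities on $D_\lambda$. On the other words of $D_\lambda$, neither answer is given by more than two thirds of $V$. Hence $|W_\tau|\le 2N/3$ for every $\tau\in D_\lambda$.

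*The circuit.* Put $k=6(s+\lambda+2)$. If $N<8k$, take $m=0$ and $B=\lfloor2N/3\rfloor$. Otherwise choose $m$ so that $\theta=N/2^m$ lies in $[8k,16k)$, and put $B=\lfloor7\theta/8\rfloor$. Then (C1) holds and $m\le s+1$.

Let $f$ evaluate a uniformly random polynomial of degree less than $k$ over the field with $2^{s+1}$ elements, and output the first $m$ bits. The values of $f$ are uniform and $k$-wise independent. Fix $\tau\in D_\lambda$ and an output value, and let $Z$ count the elements of $W_\tau$ with that value. Then
$$\mathbb E\binom Zk=\binom{|W_\tau|}{k}2^{-mk}\le\frac{(2\theta/3)^k}{k!}.$$
If $Z>B$, then $Z-k\ge 7\theta/8-\theta/8$, and so $\binom Zk\ge(3\theta/4)^k/k!$. Markov's inequality and $(8/9)^6<1/2$ give
$$\Pr[Z>B]\le(8/9)^k<2^{-(s+\lambda+2)}.$$
There are fewer than $2^{s+\lambda+2}$ choices of $\tau$ and of the value, so some $f$ satisfies (C2).

Finally, $G$ has $O(\lambda)$ members of size at most $s$, the function $f$ has a circuit of size polynomial in $k$ and $s$, and $B<16k$. ∎

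### 3.2 An overview of the algorithm CHEAP

Let $a$ be the first letter of $\Sigma$. A symbolic word $(a,g_1)\dots(a,g_n)$ *spells* the bit string $b_1\dots b_n$ if each $g_i$ implies $x_a=b_i$. If a word of $S_+\cup S_-$ spells the code of a list of strings, we call the entries of that list *hints* of $S$. The algorithm verifies a hint before using it.

**Algorithm 1 (CHEAP).** The input is an alphabet $\Sigma$ and a sample $S$.

```
 1  s ← 1;  λ ← 1;  N ← 4;  X ← ∅
 2  while s ≤ ‖S‖ and λ ≤ ‖S‖ do
 3      (G,f,B) ← least hint that is a certificate for (s,λ,X,N)
                   (if there is none, go to line 11)
 4      if S gives some τ ∈ D_λ a label other than G(τ) then
 5          add the least such τ, with its label, to X;  N ← ⌊7N/8⌋
 6          if N = 0 then { s ← 2s;  N ← 2^(s+1) }
 7      else
 8          H ← least hint that is an automaton of C agreeing with G on D_λ
                   (if there is none, go to line 11)
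 9          if H is consistent with S then return H
10          λ ← 2λ
11  return the output of LEAP on S
```

**Lemma 6.** *At line 2 we always have $|V(s,X)|\le N\le 2^{s+1}$. The value of $s$ is doubled only when $V(s,X)$ is empty. For every $s_0$, line 5 is executed at most $24s_0$ times with $s\le s_0$.*

*Proof.* The inequalities hold whenever $N$ is set to $2^{s+1}$. In line 5 the label of $\tau$ is not $G(\tau)$, so the new set $V(s,X)$ is $W_\tau$. The certificate bounds its size by $\lfloor7N/8\rfloor$. This proves the first two claims.

Since $(7/8)^6<1/2$, line 5 is executed at most $6(s+1)\le12s$ times for each value of $s$. These values are powers of two, and summing over them gives the last claim. ∎

### 3.3 Comparing CHEAP with LEAP

On a sample without hints, the two algorithms return the same automaton. Their guarantees compare as follows.

| | LEAP [MMR25] | CHEAP |
|---|---|---|
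| Number of words | exponential | $O(s(L))$ |
| Total size | exponential | polynomial in $s(L)$, $\ell(L)$, $\lvert\Sigma\rvert$ |
| Output on these sets | a DERA with simple guards | a smallest automaton of $\mathcal C$ |
| Maximal constant | known | not needed |
| Running time | polynomial with an NP oracle | polynomial with an NP oracle |

LEAP needs no oracle on samples of region words, whereas CHEAP uses the oracle on these samples too.

## 4 Complexity results

**Lemma 7.** *Each of lines 3, 4, 5, 8 and 9 can be executed in time polynomial in $\|S\|+|\Sigma|$ with an NP oracle.*

*Proof.* Inside the loop, $s$ and $\lambda$ are at most $\|S\|$. By Lemma 6, $X$ has polynomial size. The hints can be listed in polynomial time.

In line 3, (C1) is checked directly. Condition (C2) fails exactly when there are a word $\tau\in D_\lambda$ and $B+1$ distinct members of $W_\tau$ with the same image under $f$. This is an NP question, because $B$ is written in unary and membership in $W_\tau$ is decidable in polynomial time.

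The test in line 4 is an NP question. It remains one if $\tau$ must precede a given string, so binary search finds the least $\tau$ for line 5. In line 8, a disagreement is witnessed by a word of $D_\lambda$.

In line 9, $H$ is inconsistent with $S$ exactly when it misclassifies some $\tau\in[\![w]\!]$, for a word $w$ of $S$. Apply Lemma 1 with $M$ bounding the constants of $H$ and $w$. It shows that $\tau$ can be chosen of polynomial size. ∎

**Theorem 8 (correctness).** *On every sample $S$, CHEAP returns an ERA consistent with $S$, in polynomial time with an NP oracle.*

*Proof.* Each iteration, except possibly the last, executes line 5 or doubles $\lambda$. By Lemma 6 there are $O(\|S\|)$ iterations, and Lemma 7 bounds their cost. An automaton returned in line 9 is consistent with $S$. For line 11, LEAP returns a consistent ERA in polynomial time with an NP oracle [MMR25, Theorems 4 and 10]. (Returning the prefix tree of $S_+$ would also suffice.) ∎

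## 5 Completeness of CHEAP

The following is our main result. The implied constant and the polynomial do not depend on $\mathcal C$, $\Sigma$ or $K$.

**Theorem 9.** *Let $L$ be recognized by an automaton of $\mathcal C$ over $\Sigma$, and let $K\ge1$ be such that some $K$-ERA recognizes $L$. There is a sample $T_L$ for $L$ such that:*

1. *$T_L$ consists of $O(s(L))$ $K$-region words, each denoting a nonempty set;*
2. *$\|T_L\|$ is polynomial in $s(L)$, $\ell(L)$, $|\Sigma|$ and $\log K$;*
3. *CHEAP returns $\mathcal A_L$ on every sample for $L$ that contains $T_L$, whatever guards and constants that sample uses.*

One can always take $K\le2^{s(L)}$, so $\log K$ can be dropped from the size bound. If $\mathcal C$ is the class of DERA, the output is a DERA of minimum size. If $\mathcal C$ is the class of all ERA, the number of words is linear in the size of a smallest nondeterministic ERA.

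For the proof, we run the algorithm with complete information and record what it uses. The *ideal run* for $L$ is the execution of Algorithm 1 with four changes:

- the test in line 2 always succeeds;
- every bit string is a hint;
- every timed word $\tau$ has the label $L(\tau)$;
- line 9 tests whether $L(H)=L$.

This run depends only on $\mathcal C$, $\Sigma$ and $L$. Lemma 6 holds for it with the same proof.

Let $\lambda(L)$ be the least $\lambda\ge1$ such that every rival differs from $L$ on $D_\lambda$. Each rival differs from $L$ on a word of length at most $\ell(L)$. This word is accepted by the rival or by $\mathcal A_L$, so its letters have indices of at most $s(L)$ bits. By Lemma 1 with $M=2^{s(L)}$, its timestamps can be chosen with $O(s(L)+\log\ell(L))$ bits each. Lemma 3 now gives
$$\lambda(L)=O\big(\ell(L)\,s(L)\big)\qquad\text{and}\qquad\log\lambda(L)=O(s(L)).\tag{1}$$

**Lemma 10.** *The ideal run returns $\mathcal A_L$ after $O(s(L))$ iterations. Throughout the run, $s<2s(L)$ and $\lambda<2\lambda(L)$. Every automaton rejected in line 9 is a rival.*

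*Proof.* By Lemmas 5 and 6, line 3 always finds a certificate. The labels in $X$ are correct, so $\mathcal A_L\in V(s,X)$ once $s\ge s(L)$. By Lemma 6, $s$ is not doubled from then on. Hence $s<2s(L)$, and line 5 is executed at most $48s(L)$ times.

When line 8 is reached, $G$ agrees with $L$ on $D_\lambda$. So $\mathcal A_L$ qualifies in that line, and the chosen $H$ equals or precedes $\mathcal A_L$. If $L(H)=L$, then $H=\mathcal A_L$ by the definition of $\mathcal A_L$, and the run returns it.

Otherwise $H$ is a rival that agrees with $L$ on $D_\lambda$, which forces $\lambda<\lambda(L)$. Thus $\lambda<2\lambda(L)$ throughout, and line 10 is executed at most $1+\log_2\lambda(L)$ times. By (1), this is $O(s(L))$. ∎

*Proof (of Theorem 9).* Collect the following timed words from the ideal run:

- **(a)** every word added to $X$;
- **(b)** for each automaton rejected in line 9, a word of $D_{\lambda(L)}$ on which it differs from $L$;
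- **(c)** one word on the letter $a$, whose delays are the bits of the code of a list. The list contains all strings chosen in lines 3 and 8, and the padding string $1^{2s(L)+2\lambda(L)}$.

For each collected $\tau$, put $\mathrm{reg}_K(\tau)$ in the positive or negative part of $T_L$ according to $L(\tau)$. Since a $K$-ERA recognizes $L$, this is a sample for $L$. Claim 1 follows from Lemma 10.

The words in (a) and (b) have length less than $2\lambda(L)$. The list in (c) has $O(s(L))$ entries. Its automata have size at most $s(L)$. Its certificates are the least ones, so by Lemma 5 they have size at most $p(2s(L)+2\lambda(L))$, taking $p$ increasing. A letter of a region word has size polynomial in $|\Sigma|$ and $\log K$. Claim 2 follows from (1).

For claim 3, let $S$ be a sample for $L$ containing $T_L$. Since $K\ge1$, the region word from (c) spells the list. So every string chosen in the ideal run is a hint of $S$. We show by induction that the run on $S$ coincides with the ideal run. Suppose that both start an iteration with the same $(s,\lambda,X,N)$.

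- *Line 2.* The test succeeds, by Lemma 10 and the padding.
- *Line 3.* The ideal run chooses the least of all certificates. It is a hint of $S$, so it is also the least certificate among the hints of $S$.
- *Lines 4–6.* All labels given by $S$ are correct. If $G$ agrees with $L$ on $D_\lambda$, both runs go to line 8. Otherwise $S$ labels the least word of disagreement, by (a). Both runs then choose that word and make the same updates.
- *Line 8.* As in line 3, the least of all qualifying strings is a hint of $S$, so both runs choose it.
- *Line 9.* If the ideal run rejects $H$, then $H$ is inconsistent with $S$, by (b). If it accepts $H$, then $L(H)=L$ and $H$ is consistent with $S$.

By Lemma 10, the run on $S$ returns $\mathcal A_L$. ∎

## 6 Lower bounds

### 6.1 Arbitrary learners

The bounds of this subsection hold without any restriction on running time. They rest on a standard observation [dlH97, GM96].

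**Lemma 11.** *Let $T$ and $T'$ be $K$-characteristic sets of distinct languages $L$ and $L'$ for the same learner, where $1\le K\le\infty$. Then, for some word $w$ of $T$ or $T'$, the set $[\![w]\!]$ meets the symmetric difference $L\mathbin\triangle L'$.*

*Proof.* Otherwise $T\cup T'$ is a sample for both languages, and the output on it would recognize both. ∎

**Theorem 12.** *Let $1\le K\le\infty$. Fix a learner and, for each language $L$ of a 1-DERA, a $K$-characteristic set $T(L)$.*

1. *For every $m\ge2$, some acyclic DERA of size $O(2^m)$ over two letters has a language $L$ for which $T(L)$ contains at least $2^{m-1}$ words.*
2. *For every $n\ge1$, some 1-DERA with $O(n)$ letters, states and transitions has a language $L$ for which $T(L)$ contains a word of length greater than $2^n$.*

*Proof.* (1) For $Z\subseteq\{a,b\}^m$, let $L_Z$ consist of the timed words whose event sequence is in $Z$. It is recognized by a layered DERA with trivial guards, whose states at depth $i$ are the residuals of $Z$ by words of length $i$.

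Put $j=\lfloor\log_2(m/2)\rfloor$. The layers up to depth $m-j$ have at most $2^{m-j+1}$ states in total. Each later layer has at most $2^{2^j}\le2^{m/2}$ states. So there are $O(2^m/m)$ states, and the size is $O(2^m)$.

By Lemma 11, for every $Z$ and every $u\in\{a,b\}^m$, the sequence $u$ is the event sequence of a word of $T(L_Z)$ or of $T(L_{Z\triangle\{u\}})$. Hence $u$ occurs in $T(L_Z)$ for at least half of all pairs $(Z,u)$. For some $Z$, at least $2^{m-1}$ sequences occur.

(2) Take the letters $\#,e,\sigma_1,\dots,\sigma_n$ and states $p_i,q_i$ for $1\le i\le n+1$. The initial state is $q_{n+1}$, and the only accepting state is $p_{n+1}$. There is a transition from $q_{n+1}$ to $p_1$ labelled $(\#,x_\#=1)$. For $i\le n$ there are the following transitions, each with the further conjunct $x_\#=0$:
$$p_i\xrightarrow{e,\ x_{\sigma_i}=1}q_{i+1},\qquad p_i\xrightarrow{\sigma_i,\ x_{\sigma_i}>1}p_{i+1},\qquad q_i\xrightarrow{\sigma_i,\ x_{\sigma_i}=1}q_{i+1},\qquad q_i\xrightarrow{e,\ x_{\sigma_i}>1}q_{i+1}.$$

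A run consists of rounds at times $1,2,\dots$. At the start of a round, read bit $i$ as 1 if $x_{\sigma_i}=1$ and as 0 if $x_{\sigma_i}>1$, with bit 1 least significant. The resulting number is $2^n-1$ in the first round. Each round subtracts one from it, and the states $p_i$ carry the borrow. The state $p_{n+1}$ is reached exactly in the round that starts with 0.

The automaton therefore accepts a single timed word $\tau_n$, of length $(n+1)2^n$. Apply Lemma 11 to $\{\tau_n\}$ and $\emptyset$. ∎

Thus the number of words in Theorem 9 is optimal up to a constant factor, both for ERA and for DERA. For the total size we obtain a characterization.

**Corollary 13.** *For every class $\mathcal C$, the following are equivalent, where "polynomial" means polynomial in $s(L)+|\Sigma|$.*

1. *Some learner has characteristic sets of symbolic words of polynomial size for all languages of $\mathcal C$.*
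2. *$\ell(L)$ is polynomially bounded on $\mathcal C$.*
3. *CHEAP has characteristic sets of region words of polynomial size for all languages of $\mathcal C$.*

*Proof.* The language $L'$ of a rival has $s(L')\le s(L)$, so Lemma 11 gives (1)⇒(2). Theorem 9 gives (2)⇒(3), and (3)⇒(1) is immediate. ∎

These conditions fail for the class of all DERA, by Theorem 12. They hold for acyclic ERA and for acyclic DERA, where $\ell(L)\le s(L)$.

### 6.2 The algorithm LEAP

LEAP needs large samples even on classes that satisfy Corollary 13.

**Theorem 14.**

1. *For every $n$ there is an acyclic 1-DERA with $O(n)$ letters, states and transitions such that, for all $1\le K\le\infty$, every $K$-characteristic set of its language for LEAP has at least $2^n$ negative words.*
2. *There is a fixed 1-DERA such that, for all finite $K\ge 1$, every $K$-characteristic set of its language for LEAP has at least $K$ negative words. Hence this language has no characteristic set for LEAP.*

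For the languages in part 1, CHEAP for acyclic DERA has characteristic sets of polynomial size with $O(n\log n)$ words.

We first recall how LEAP works [MMR25, Section 3.2]. Its hypothesis is a partial DFA over symbolic letters, initially the prefix tree of $S_+$. At the start only the root is red. The non-red successors of red nodes are blue. In each iteration LEAP picks a blue node and tries to merge it with the red nodes in turn.

A merge identifies the two nodes, and then repeatedly identifies successors on identical symbolic letters. A merged node is accepting if one of its members is. The merge is rejected exactly when the resulting timed language meets a negative word. LEAP keeps the first merge that is not rejected, and if all are rejected, the blue node becomes red. It stops when all nodes are red. Our arguments hold for any order of choosing blue and red nodes.

Fix a finite $K$ and a language $L$ of a $K$-ERA. Let $\Gamma$ be the finite set of symbolic letters with constants at most $K$, and put
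$$U=\{u\in\Gamma^*:[\![u]\!]\subseteq L\},\qquad u^{-1}U=\{z:uz\in U\}.$$
Each timed word of $[\![u]\!]$ reaches a set of states of the $K$-ERA and a clock region. The set of these pairs determines $u^{-1}U$. So $U$ has a finite number $R$ of residuals.

A *residual labelling* of a hypothesis is a map $\mu$ from nodes to residuals such that the root has label $U$, every transition $q\xrightarrow{\gamma}q'$ satisfies $\mu(q')=\gamma^{-1}\mu(q)$, and the label of every accepting node contains $\varepsilon$.

**Lemma 15.** *Let $S$ be a sample for $L$ over $\Gamma$ such that $S_+$ contains all words of $U$ of length at most $2R$. Suppose that LEAP returns an automaton for $L$ on $S$. Then every hypothesis of the run has a residual labelling. Moreover, for any two distinct nonempty residuals, LEAP at some point rejects a merge of two nodes with these labels.*

*Proof.* As a DFA, the output accepts only words of $U$. Merges only add accepted words. So every hypothesis accepts all of $S_+$ and nothing outside $U$.

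We show by induction that the labelling exists and that red nodes have distinct labels. This is clear for the prefix tree. A merge of two nodes with equal labels identifies only nodes with equal labels. Its result inherits the labelling, so it accepts only words of $U$ and is not rejected. Therefore a blue node becomes red only if no red node has its label.

It remains to exclude that LEAP keeps a merge of nodes with different labels. There are at most $R$ red nodes, so the two nodes are reached by words $u,u'$ of length at most $R$. Their residuals differ on a word $z$ of length at most $R$, say $uz\in U$ and $u'z\notin U$. Then $uz\in S_+$, and the merged hypothesis accepts $u'z$. This is a contradiction.

Finally, a nonempty residual is $u^{-1}U$ for some $u$ of length less than $R$, and it contains a word of length less than $R$. So it labels a node of the prefix tree, and hence a red node at the end. Of two such residuals, consider the one that becomes red later. Its node was promoted only after the merge with the red node of the other was rejected. ∎

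Let $P$ be a set of nonempty timed words over an alphabet $\Sigma_0$, and let $c,d$ be new letters. Write $\pi\cdot v$ for $\pi$ followed by the events of $v$ with no delay. Define
$$L_P=\{\pi\cdot v:\ \pi\in P,\ v\in\{cd,\ cdd,\ dcd\}\}.$$

**Lemma 16.** *Suppose that a $K$-ERA recognizes $L_P$, and that the words of $P$ have pairwise distinct final valuations on the clocks of $\Sigma_0$. Let $\pi\in P$ have integer timestamps at most $K$. Then every $K$-characteristic set $T$ of $L_P$ for LEAP has a negative word whose event sequence, with $c$ and $d$ erased, is that of $\pi$.*

*Proof.* Take $L=L_P$. Add to $T$, as positive examples, all words of $U$ of length at most $2R$. LEAP must still succeed, so Lemma 15 applies.

The region words $y=\mathrm{reg}_K(\pi\cdot cd)$ and $y'=\mathrm{reg}_K(\pi\cdot dc)$ each denote a single timed word. These two timed words have the same final valuation $\nu$, whose entries are integers at most $K$. For each of them, the only proper extension in $L$ appends $d$ with no delay. The first word is in $L$ and the second is not. Hence the residuals $\rho=y^{-1}U$ and $\rho'=y'^{-1}U$ are nonempty, and
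$$\rho=\rho'\cup\{\varepsilon\},\qquad\varepsilon\notin\rho'.$$

By Lemma 15, LEAP rejects a merge of two nodes labelled $\rho$ and $\rho'$. Call two residuals *similar* if they are equal or both lie in $\{\rho,\rho'\}$. Similar residuals have equal successors on every letter. So this merge identifies only nodes with similar labels. By induction on length, in the merged automaton a word $u$ can only lead to a node whose members have labels similar to $u^{-1}U$. If $u$ is accepted, then either $u\in U$ or $u^{-1}U=\rho'$.

Words of $U$ meet no negative word. Since the merge is rejected, there are a negative word $w$ of $T$, a word $u$ with $u^{-1}U=\rho'$, and a timed word $\tau\in[\![u]\!]\cap[\![w]\!]$.

Let $r$ be the $K$-simple constraint satisfied by the final valuation of $\tau$. The word $\tau\cdot c$ lies in $[\![u(c,r)]\!]$, and no word of $L$ ends in $c$. Thus $(c,r)\notin\rho'$, and in particular $[\![y'(c,r)]\!]\ne\emptyset$. So $r$ holds after some delay from $\nu$. Since $r$ requires a clock to be 0, this delay is 0. Therefore $\nu$ satisfies $r$ and is its only solution. It follows that $\tau$ has final valuation $\nu$.

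Next, $y'(d,r)$ denotes only $\pi\cdot dcd\in L$. So $(d,r)\in\rho'$, which gives $\tau\cdot d\in L$. Hence $\tau=\pi'\cdot v$ for some $\pi'\in P$ and $v\in\{c,cd,dc\}$. The final valuations of $\pi'$ and $\pi$ both agree with $\nu$ on the clocks of $\Sigma_0$, so $\pi'=\pi$. As $\tau\in[\![w]\!]$, the word $w$ is as required. ∎

*Proof (of Theorem 14).* A characteristic set is $K$-characteristic for all large $K$, so it suffices to treat finite $K$.

(1) Let $\Sigma_0=\{e,\sigma_1,\dots,\sigma_n\}$. Let $P$ consist of the $2^n$ words of length $n$ whose $i$-th event is $\sigma_i$ or $e$, with all events at time 1. The final value of $x_{\sigma_i}$ is 0 if $\sigma_i$ occurs and 1 otherwise, so the final valuations are distinct.

A DERA for $L_P$ is a chain of $n+1$ states followed by the prefix tree of $\{cd,cdd,dcd\}$. Transitions up to and including the event $c$ have guard $x_c=1$, and later ones have guard $x_c=0$. Lemma 16 gives a different negative word for each $\pi\in P$.

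(2) Let $\Sigma_0=\{a,b\}$ and $P=\{(a,1)(a,2)\dots(a,j):j\ge1\}$. The final value of $x_b$ is $j$, so the final valuations are distinct. A DERA for $L_P$ reads $(a,x_a=1)$ one or more times, and then one of $cd,cdd,dcd$ under the guard $x_a=0$. Apply Lemma 16 for $j=1,\dots,K$. ∎

One might ask only that LEAP succeed on one chosen sample, with no extensions allowed. Polynomial size is impossible in this weaker sense too.

**Proposition 17.** *For every $n\ge1$:*

1. *some 1-DERA of size polynomial in $n$ has a language that LEAP infers only from samples containing a word of length greater than $2^n$;*
2. *some acyclic 1-ERA over one letter, with $O(n^2)$ transitions, has a language that LEAP infers only from samples with at least $(2^n-1)/(2n)$ positive words.*

*Proof.* (1) Let $L$ be the complement of $\{\tau_n\}$, with $\tau_n$ as in the proof of Theorem 12. Completing and complementing the automaton given there yields a DERA for $L$ with $O(n^2)$ transitions. If a sample for $L$ has no word of the length of $\tau_n$, all its negative words denote the empty set. Then no merge is rejected, and the output has one state. The language of a one-state ERA is prefix-closed, and $L$ is not.

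(2) Let $L$ consist of the timed words over $\{a\}$ whose sequence of delays is $uu'$ with $u,u'\in\{0,1\}^n$ and $u\ne u'$. An ERA with $O(n^2)$ transitions guesses a position where $u$ and $u'$ differ.

Over one letter, guards constrain the delays independently, each to a nonempty interval. So every positive word has length $2n$ and uses only the guards $x_a=0$ and $x_a=1$. A correct output is therefore a partial DFA for $\{uu':u\ne u'\}$ over these two symbolic letters. It has at least $2^n$ states, because the words $u$ have distinct nonempty residuals. The prefix tree has at most $1+2n|S_+|$ nodes, and merging creates none. ∎

## 7 Discussion and future works

With the computational resources that LEAP already uses on symbolic samples, every ERA can be inferred, at minimum size, from a number of examples linear in its description. The examples have polynomial total size exactly on those classes whose automata can be told apart by short words. On such classes region words suffice, and on the others symbolic words do not help.

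Three questions remain open. The first is whether the NP oracle can be removed, possibly at the price of a larger output. The second is whether the bounds of Theorem 9 can be met with examples that all have a natural reading as scenarios, with no word that carries certificates. The third concerns LEAP on a single chosen sample. For deterministic targets, Proposition 17 shows that the words may have to be exponentially long, but we do not know whether polynomially many of them always suffice.
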